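# Federated Learning with Unbounded Smoothness and Arbitrary Heterogeneity: Optimal High-Accuracy Rates and the Value of Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex Federated Learning (FL) with $N$ nonnegative client losses, each with Hessian norm bounded by a function $\ell$ of its own gradient norm. We assume nothing about the similarity of the clients or the smoothness of their average. For every $\ell$ of growth order $\alpha<2$ and every $\epsilon$ below an explicit threshold, we determine the dimension-free minimax number of rounds needed to find an $\epsilon$-stationary point, up to a factor depending only on $\alpha$. The result covers bounded gradient noise, any number $S$ of clients per round, any number $I\ge2$ of local queries, and both uniform sampling and client selection by the server.

For $(L_0,L_1)$-smooth clients, every algorithm needs $\Omega(\Delta L_1M/\epsilon^2)$ rounds, where $\Delta$ is the initial gap and $M$ bounds the gradient on the initial sublevel set. Clipping removes this dependence on $M$ for one function, but no method removes it for an average of two. When $L_1M\gtrsim L_0$ and gradients are exact, uniform sampling multiplies this cost by $N/S$, while selecting clients by their gradient norms multiplies it by only $1+\sqrt N/S$. For $\ell(s)=L_0+L_1s^\alpha$ and exact gradients, selection can improve the order of the rate precisely when $\alpha>2/3$. At $\alpha=2$ the complexity becomes at least exponential in $N$.

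**Table 1:** Rounds needed to find an $\epsilon$-stationary point with $(L_0,L_1)$-smooth clients, for small $\epsilon$. (A): the average is also $(L_0,L_1)$-smooth. (H): $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$. (B): the losses are nonnegative and their initial average is at most $F$. The noise level is $\sigma$. The last two rows take $I\ge 2$ and $L_1^2F\ge L_0$, so that $M\asymp L_1F$.

| Method | Rounds | Assumptions |
|---|---|---|
| EPISODE++ [8] | $\tilde O\Big(\frac{\Delta L_0\sigma^2}{SI\epsilon^4}+\frac{\Delta(L_0+L_1(\kappa+\rho\sigma))}{\epsilon^3}\big(\sigma+\frac{L_0}{L_1\rho}\big)\Big)$ | (A), (H) |
| Clipped minibatch SGD, small $S$ [8] | $\tilde\Omega\big(\frac{\Delta L_1M}{\epsilon^2}\big)$ | (A), (H) |
| **Best algorithm, uniform sampling** | $\Theta\Big(\frac{\Delta L_1M}{\epsilon^2}\big(\frac NS+\frac{\sigma^2}{SI\epsilon^2}\big)\Big)$ | (B) |
| **Best algorithm, client selection** | $\Theta\Big(\frac{\Delta L_1M}{\epsilon^2}\big(1+\frac{\sqrt N}S+\frac{\sigma^2}{SI\epsilon^2}\big)\Big)$ | (B) |

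## 1 Introduction

In FL, a server minimizes the average of many client losses while contacting only some clients in each round. The losses of language models have curvature that grows with the gradient, which motivated the relaxed smoothness condition $\|\nabla^2 g\|\le L_0+L_1\|\nabla g\|$ of Zhang et al. [24]. For a single function, this growth is harmless. Gradient descent with a fixed step pays for the largest gradient norm $M$ in the initial sublevel set, but clipping restores the rate $O(\Delta L_0/\epsilon^2)$ for small $\epsilon$.

Crawshaw, Bao and Liu [8] asked whether this survives client subsampling. They showed that clipped minibatch SGD can still need $\tilde\Omega(\Delta L_1M/\epsilon^2)$ rounds, and that their algorithm EPISODE++ avoids $M$. Their guarantee uses two assumptions about the population of clients: the average loss is relaxed smooth, and every client gradient is controlled by the average gradient.

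Neither assumption is needed for smooth losses. Smoothness passes to averages, and control variates handle arbitrary heterogeneity [13]. Relaxed smoothness behaves differently. The functions $Fe^{L_1z}$ and $Fe^{-L_1z}$ are both $(0,L_1)$-smooth, yet their average has curvature $L_1^2F$ at its stationary point. So we ask what FL costs when relaxed smoothness is known only for the individual clients, and whether $M$ can then be avoided.

Our contributions are the following. All concern nonnegative losses, worst-case dimension and sufficiently small $\epsilon$.

- **Matching bounds.** For every smoothness modulus of order $\alpha<2$ and $I\ge2$, one formula gives the optimal number of rounds under uniform sampling and under client selection, with no logarithmic gap (Theorems 1 and 2). The worst case is an instance in which some number $k$ of clients hold all of the loss.
- **The dependence on $M$ is unavoidable.** The lower bound holds for all randomized algorithms, already with two clients and full participation. The same factor $L_1M$ multiplies the $\epsilon^{-4}$ noise term (Corollary 1).
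- **Client selection changes the optimal rate.** For $(L_0,L_1)$-smooth clients it saves a factor of up to $\sqrt N$. For power moduli and exact gradients, the gain appears exactly above $\alpha=2/3$ (Corollary 2). The factor $N/S$ of uniform sampling remains even if the average is promised to be smooth (Corollary 3).
- **Faster growth is intractable.** At $\alpha=2$, a single function is still easy, but an average can require a number of rounds exponential in $N$ (Theorem 3).

## 2 Related Work

**Federated Learning.** FL under relaxed smoothness was studied for homogeneous clients in [17], for heterogeneous clients in [7], and with subsampling in [8]. Demidovich et al. [10] analyze local methods with reshuffling and partial participation under generalized smoothness. Choosing clients by update norm or by loss was proposed in [4, 6], and nonuniform sampling for smooth nonconvex sums is analyzed in [12]. We identify when such choices improve the minimax rate.

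**Relaxed Smoothness.** Li et al. [14] introduced general moduli $\ell$ and bounded the gradient by the function gap. Alimisis et al. [1] study curvature bounds in terms of the loss, which, unlike relaxed smoothness, are preserved by sums. Variance reduction under generalized smoothness has been analyzed with a variance bound [5], or with client curvature controlled by the global gradient [22]. Closest to our setting, Liang and Luo [16] show that individual $(L_0,L_1)$-smoothness alone gives no finite dimension-free complexity for nonconvex sums. We show that a bound on the initial losses makes the complexity finite, and we determine it at high accuracy. Convex sums are treated in [23].

**Lower Bounds.** Our smooth building block uses the chains of Carmon et al. [3] and the smoothed progress indicator of Arjevani et al. [2]. Spreading each hidden direction weakly over all components is the idea behind the tight finite-sum bound of Peng, Tang and Jia [20]. Round lower bounds for smooth nonconvex FL appear in [19]. We prove the version that we need, which allows many queries per client visit and almost surely bounded noise. We then embed it into $\ell$-smooth clients whose large gradients cancel.

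## 3 Problem Setup

We seek a point with $\|\nabla f(x)\|\le\epsilon$, where $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$ and $N\ge2$.

A *modulus of order* $\alpha\ge0$ is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$ with $\ell(ts)\le t^\alpha\ell(s)$ for all $t\ge1$. A $C^2$ function $g$ is *$\ell$-smooth* if $\|\nabla^2g\|\le\ell(\|\nabla g\|)$ everywhere. The main example is $\ell(s)=L_0+L_1s^\alpha$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\alpha$.

**Assumption 1.** *(i) Each $f_i$ is $\ell$-smooth and nonnegative. (ii) $f(x_0)\le F$ and $f(x_0)-\inf f\le\Delta$, where $0<\Delta\le F$. (iii) Each oracle call of client $i$ returns, using fresh randomness, an unbiased estimate of $\nabla f_i(x)$ whose error is at most $\sigma$ almost surely.*

Losses that are bounded below reduce to this case after subtracting their infima. There is no heterogeneity assumption.

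In each round, every participating client receives a message, makes at most $I$ adaptive oracle calls, and replies. Messages, memory and randomness are unrestricted, and all parameters are known. Under *uniform sampling*, the participants are a fresh uniformly random set of $S$ clients. Under *selection*, the server chooses at most $S$ clients. Here $1\le S\le N$. Let $R^*$ be the least $R$ such that, in every dimension, some $R$-round algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance.

Write $V(s)=s^2/\ell(s)$. The next lemma is a version of the bounds in [14].

**Lemma 1.** *Let $\alpha\le2$, let $g$ be $\ell$-smooth, and let $s>0$ satisfy $s\ge\|\nabla g(x)\|$. Then $\|\nabla^2g\|\le\ell(2s)$ within distance $s/\ell(2s)$ of $x$. Moreover, $V(\|\nabla g(x)\|)\le8(g(x)-\inf g)$.*

For $\alpha<2$, the function $V$ is an increasing bijection of $[0,\infty)$, and
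$$t^{2-\alpha}V(s)\le V(ts)\le t^2V(s)\qquad(t\ge1).\tag{1}$$
For real $k\geq 1$, define $M_k$ by $V(M_k)=NF/k$, and put $M=M_N$. Up to constants, $M_k$ is the largest gradient norm that $k$ clients can have at the same point of $\{f\le F\}$. When $\alpha\le1$, Lemma 1 and (1) give $\|\nabla f_i\|\le M(1+8f_i/F)$. Hence $\|\nabla f\|\le9M$ on the initial sublevel set, and $M$ plays the same role as in [8].

Let $S_k=Sk/N$ under uniform sampling and $S_k=\min\{S,k\}$ under selection. This is the number of participants per round available from a given group of $k$ clients. Our rates are governed by
$$\Lambda=\max_{k\in[N]}\Lambda(k),\qquad \Lambda(k)=\frac kN\,\ell(M_k)\left(1+\frac{\sqrt k}{S_k}+\frac{k^2\sigma^2}{N^2S_kI\epsilon^2}\right).\tag{2}$$
By (1), changing $k$ by a constant factor changes $\Lambda(k)$ by at most a constant factor. We also write $\beta=\alpha/(2-\alpha)$.

## 4 Algorithm and Convergence Analysis

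### 4.1 Main Challenges and Algorithm Design

The first difficulty is that a few unknown clients may carry almost all of the curvature, and their identity changes along the trajectory. Algorithm 1 therefore works in epochs. It measures every client's gradient norm, converts it into a share $q_i$ of the loss budget $NF$, and stays in a ball where these measurements remain valid.

The second difficulty is that the errors of stale control variates can all point in the same direction. We store extrapolated gradients, so that these errors add in squares. This combination of a table with recursive differences follows [11, 15, 18].

Extrapolation amplifies oracle noise, which is the third difficulty. We take differences over a lag $m_i$ at which drift and noise are comparable, and we average over a window $w_i$. Both are chosen separately for each client.

A *minibatch gradient* is an average of $\lfloor I/2\rfloor$ oracle calls, with variance at most $\bar\sigma^2=\sigma^2/\lfloor I/2\rfloor$. For a small constant $c_\gamma$, set
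$$\gamma=\frac{c_\gamma\epsilon}{\Lambda},\qquad K=\Big\lceil\frac{20\Delta}{\epsilon\gamma}\Big\rceil,\qquad r=\min_{F\le V(s)\le153NF}\frac{s}{\ell(2s)}.$$
Also set $E=\lceil K/\lfloor r/\gamma\rfloor\rceil$ and $n_0=1+\lceil2\sigma^2\log(40NE)/M^2\rceil$. Let $C_w$ be a large constant.

**Algorithm 1.** Run $E$ epochs. The first starts at $\bar x=x_0$, and each later one starts where the previous one ended.

1. *Probe.* From every client, collect an average $\hat g_i$ of $n_0$ oracle calls at $\bar x$, and a separate minibatch gradient $g_0^i$ at $\bar x$.
2. Set $G_i=\|\hat g_i\|+M$, $L_i=\ell(2G_i)$ and $q_i=V(G_i)/(153NF)$. Abort if $\sum_iq_i>1$.
3. Set $p_i=S/N$ under uniform sampling and $p_i=\frac12\min\{1,Sq_i\}$ under selection. Set
$$m_i=1+\frac{\bar\sigma}{\gamma L_i},\qquad w_i=1+\Big\lfloor\frac{C_w\bar\sigma^2}{N^2\epsilon^2p_iq_i}\Big\rfloor,\qquad W=\max_iw_i.$$
Restart the time index, with $x_t=\bar x$ for all integers $t\le W$.
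4. For rounds $t=1,2,\dots$:
   - Sample clients with inclusion probabilities $p_i$ (Lemma 3).
   - Each sampled client draws a geometric variable $J\in\{1,2,\dots\}$ with mean $m_i$. It computes minibatch gradients $a_t^i$ at $x_t$ and $b_t^i$ at $x_{t-J}$. Set
   $$z_t^i=g_{t-1}^i+\frac{a_t^i-b_t^i}{p_i},\qquad g_t^i=b_t^i+\frac{a_t^i-b_t^i}{m_ip_i}.$$
   - For the other clients, set $z_t^i=g_t^i=g_{t-1}^i$.
   - If $t\ge W$, make the *move* $x_{t+1}=x_t-\gamma v_t/\|v_t\|$, with $0/0=0$, where
   $$v_t=\frac1N\sum_{i=1}^N\frac1{w_i}\sum_{\tau=t-w_i+1}^tz_\tau^i.$$
5. End the epoch after $\lfloor r/\gamma\rfloor$ moves, or once $K$ moves have been made in total.

The output is chosen uniformly from the $K$ points at which a move began.

### 4.2 Convergence Result

**Theorem 1.** *Suppose Assumption 1 holds with $\alpha<2$, that $I\ge2$, and that*
$$\Delta\ell(M)/\epsilon^2\ge N^{\max\{1,\beta\}}\log^2(eN).\tag{3}$$
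*In either participation model, with probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point within $C\Delta\Lambda/\epsilon^2$ rounds.*

If exact losses are available, one may instead define $G_i$ by $V(G_i)=\max\{8f_i(\bar x),F\}$, and the proof is unchanged. The selection probabilities are then proportional to the losses, with a floor and a cap, and do not depend on $\ell$.

### 4.3 Proof Sketch

The main step is an error bound for $v_t$.

**Lemma 2.** *Consider an epoch that is not aborted and has $G_i\ge\|\nabla f_i(\bar x)\|$ for all $i$. Conditionally on the earlier epochs and on $\hat g_1,\dots,\hat g_N$, every round $t\ge W$ satisfies*
$$\mathbb E\|v_t-\nabla f(x_t)\|\le\frac\gamma N\sum_iL_iw_i+\frac CN\left(\sum_i\Big[\frac{\gamma^2L_i^2}{p_i^2}+\frac{\bar\sigma^2}{p_iw_i}\Big]\right)^{1/2}.$$

A client with share $q_i$ behaves like one of $1/q_i$ clients that hold all of the loss. Its contribution to each sum is therefore at most a $q_i$ fraction of the worst case in (2). The shares sum to at most one, so the error is a small multiple of $\epsilon$. Normalized descent then gives both stationarity and the bound $f\le2F$ that keeps the shares summable. Appendix A contains the proofs.

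## 5 Lower Bound for All Algorithms

**Theorem 2.** *Let $\alpha<2$ and $I\ge1$, and suppose that*
$$\Delta\ell(M)/\epsilon^2\ge CN,\qquad \ell(CN\epsilon)\le2\ell(0).\tag{4}$$
*Then $R^*\ge c\Delta\Lambda/\epsilon^2$ in either participation model.*

Thus $R^*\asymp\Delta\Lambda/\epsilon^2$ when $I\ge2$ and (3) and (4) hold. Both conditions hold for all small $\epsilon$, independently of $S$, $I$ and $\sigma$. We now evaluate the formula, using subscripts for the two models.

**Corollary 1.** *Let $\ell(s)=L_0+L_1s$ and $I\ge2$, and assume (3) and (4). Then*
$$R^*_{\rm sel}\asymp\frac{\Delta(L_0+L_1M)}{\epsilon^2}\Big(1+\frac{\sqrt N}S+\frac{\sigma^2}{SI\epsilon^2}\Big),\qquad R^*_{\rm unif}\asymp R^*_{\rm sel}+\frac NS\cdot\frac{\Delta L_1^2F}{\epsilon^2}.$$

This is consistent with [8], whose two additional assumptions exclude our instances unless their constants are large. It shows that some such assumption is necessary for a rate free of $M$.

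**Corollary 2.** *Let $\ell(s)=L_0+L_1s^\alpha$ with $\alpha<2$. Let $\sigma=0$ and $I\ge2$, and assume (3) and (4). With $\mathcal L=L_1^{1+\beta}F^\beta$,*
$$R^*\asymp\frac\Delta{\epsilon^2}\left[(L_0+\mathcal L)\Big(1+\frac{\sqrt N}S\Big)+\mathcal LX\right],\qquad X=\begin{cases}N^\beta/S&\text{under uniform sampling,}\\ N^{\beta-1}&\text{under selection.}\end{cases}$$

When $\mathcal L\ge L_0$, this gives three thresholds:

- With $S=1$, uniform sampling attains the classical factor $\sqrt N$ exactly when $\alpha\le2/3$.
- With $S=1$, selection attains it exactly when $\alpha\le6/5$.
- With $S=N$, the rate is independent of $N$ exactly when $\alpha\le1$.

The case of selection with $S=1$ and $I=2$ also gives the component-gradient complexity of finite sums.

**Corollary 3.** *Let $\ell(s)=L_0+L_1s$ with $L_1^2F\ge L_0$. Suppose $\Delta L_0/\epsilon^2\ge CN$ and $\epsilon\le cL_0/(NL_1)$. Under uniform sampling, every algorithm needs $c\frac NS\frac{\Delta L_0}{\epsilon^2}$ rounds, even if $\sigma=0$ and $\|\nabla^2f\|\le L_0$ is promised.*

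For one function with exact gradients and $\alpha\le2$, the gradient step in the proof of Lemma 1 reaches an $\epsilon$-stationary point within $8\Delta\ell(\epsilon)/\epsilon^2$ iterations. For averages, the restriction $\alpha<2$ is essential.

**Theorem 3.** *Let $\ell(s)=L_0+L_1s^\alpha$ with $L_1>0$, and suppose $\ell(CN\epsilon)\le2L_0$. The following hold even for $S=N$ and $\sigma=0$.*

*(a) If $\alpha=2$, $\Delta=F$ and $NL_1F\ge1$, then $R^*\ge\frac{cL_0}{L_1N^2\epsilon^2}\exp(cNL_1F)$.*

*(b) If $\alpha>2$ and $NF\ge C\int_0^\infty s\,ds/\ell(s)$, then $R^*=\infty$.*

The proofs are in Appendix B. We give $k$ clients a slope of order $M_k$ along one extra coordinate, half with each sign. The slopes cancel in the average, which has a valley in that coordinate. Inside the valley each of these clients has a large gradient, so it may have curvature of order $\ell(M_k)$ in every other direction. We place a hard smooth problem there. Every stationary point lies in the valley, so the algorithm must solve that problem while reaching only $S_k$ useful clients per round on average.

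## 6 Conclusion

We determined the high-accuracy round complexity of FL with nonnegative $\ell$-smooth clients of order $\alpha<2$, without assumptions on heterogeneity or on the average. The dependence on $M$ is a property of this problem class, and control over participation can reduce the cost polynomially in $N$. Our algorithm needs the problem parameters and two queries per visit, and our lower bounds use high dimension. The optimal rate for $I=1$, or when (3) or (4) fails, is not settled here.

## A Deferred Proofs of the Upper Bound

### A.1 Auxiliary Lemmas

*Proof of Lemma 1.* Along a unit-speed segment from $x$, the gradient norm grows at rate at most $\ell(2s)$ until it reaches $2s$. This takes distance at least $s/\ell(2s)$, which proves the first claim. Now take $s=\|\nabla g(x)\|>0$ and move that distance along $-\nabla g(x)$. The value drops by at least $s^2/(2\ell(2s))\ge V(s)/8$. ∎

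Write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, and let $\mathbb 1_i$ indicate that client $i$ is sampled.

**Lemma 3.** *In either model, the probabilities $p_i$ can be realized with at most $S$ participants so that*
$$\operatorname{Var}\Big(\sum_i\mathbb 1_iY_i\Big)\le\sum_ip_i\,\mathbb E\|Y_i\|^2$$
*whenever the $Y_i$ are independent of each other and of the sample.*

*Proof.* The variance equals $\operatorname{Var}(\sum_i\mathbb 1_i\mathbb EY_i)+\sum_ip_i\operatorname{Var}Y_i$, so it suffices to treat deterministic $Y_i$. Under uniform sampling the variance is $\frac SN\frac{N-S}{N-1}\sum_i\|Y_i-\bar Y\|^2$, where $\bar Y$ is their average. This gives the claim.

Under selection, $p_i\le1/2$ and $\sum_ip_i\le S/2$. Fill groups greedily, closing a group once its total probability reaches $1/2$. There are at most $S$ groups, each of total probability at most one. Independently in each group, choose at most one client, with probabilities $p_i$. The variance of each group's contribution is at most its second moment. ∎

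We also use Pinelis' inequality [21]: the average of $n$ independent centered Euclidean vectors of norm at most $\sigma$ has norm greater than $t$ with probability at most $2\exp(-nt^2/(2\sigma^2))$.

### A.2 Proof of Lemma 2

Since the epoch is not aborted, $F\le V(G_i)\le153NF$. All its iterates lie within $r$ of $\bar x$, where $\|\nabla^2f_i\|\le L_i$ by Lemma 1. Define $a_t^i,b_t^i$ for all clients, whether sampled or not. Let $\mathbb E_t$ condition on the history before round $t$, which determines $x_t$.

**One client.** Fix $i$ and drop it from the notation. Put $D=\gamma L$ and $\nabla_t=\nabla f_i(x_t)$, so that $\|\nabla_t-\nabla_{t-1}\|\le D$. Define
$$\bar\nabla_0=\nabla f_i(\bar x),\qquad \bar\nabla_t=\bar\nabla_{t-1}+d_t,\qquad d_t=(\nabla_t-\bar\nabla_{t-1})/m.$$
The geometric law gives $\mathbb E_tb_t=\bar\nabla_{t-1}$. Using $\mathbb EJ=m$, $\mathbb EJ^2\le2m^2$ and $mD=D+\bar\sigma$, we get
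$$\|d_t\|\le D,\qquad \mathbb E_t\|a_t-b_t\|^2\le4m^2D^2,\qquad \mathbb E_t\|b_t-\bar\nabla_{t-1}\|^2\le3m^2D^2.\tag{5}$$

Let $e_t=g_t-\bar\nabla_t$. If the client is not sampled, then $e_t=e_{t-1}-d_t$. If it is sampled, $e_t$ equals
$$e_t'=(b_t-\bar\nabla_{t-1})+\frac{a_t-b_t}{mp}-d_t.$$
Since $\mathbb E_te_t'=(1/p-1)d_t$, the drift cancels:
$$\mathbb E_te_t=(1-p)e_{t-1}.$$

Put $B=\bar\sigma^2+D^2/p^2$. By (5), $\mathbb E_t\|e_t'\|^2\le CB$. Young's inequality gives
$$\mathbb E\|e_t\|^2\le CpB+(1-p)\Big[(1+\tfrac p2)\mathbb E\|e_{t-1}\|^2+(1+\tfrac2p)D^2\Big]\le(1-\tfrac p2)\mathbb E\|e_{t-1}\|^2+CpB.$$
As $\mathbb E\|e_0\|^2\le\bar\sigma^2$, it follows that $\mathbb E\|e_t\|^2\le CB$ for all $t$.

The martingale difference $\iota_t=e_t-(1-p)e_{t-1}$ is the conditionally centered version of $\mathbb 1_iY_t$, where $Y_t=e_t'-e_{t-1}+d_t$ satisfies $\mathbb E\|Y_t\|^2\le CB$. Also
$$z_t-\nabla_t=e_{t-1}+\zeta_t,$$
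where $\zeta_t$ is the conditionally centered version of $\mathbb 1_i(a_t-b_t)/p$.

Fix $t\ge W$. Unrolling the recursion for $e$ gives
$$\frac1w\sum_{\tau=t-w+1}^te_{\tau-1}=\omega_0e_0+\sum_{u=1}^{t-1}\omega_u\iota_u,\qquad \omega_u=\frac1w\sum_{\substack{t-w<\tau\le t\\ \tau>u}}(1-p)^{\tau-1-u}.$$
These weights are deterministic. They satisfy $\omega_u\le\min\{1,1/(wp)\}$ and $\sum_u\omega_u\le1/p$.

**All clients.** The $e_0^i$ are independent and centered, and martingale differences from different rounds are orthogonal. Applying Lemma 3 conditionally within each round, we obtain
$$\mathbb E\Big\|\sum_i\frac1{w_i}\sum_\tau e^i_{\tau-1}\Big\|^2\le C\sum_iB_i\min\Big\{1,\frac1{w_ip_i}\Big\},$$
$$\mathbb E\Big\|\sum_i\frac1{w_i}\sum_\tau\zeta^i_\tau\Big\|^2\le\sum_i\frac{4(D_i+\bar\sigma)^2}{w_ip_i}.$$
Both are at most $C\sum_i[D_i^2/p_i^2+\bar\sigma^2/(w_ip_i)]$. Finally, replacing $\nabla^i_\tau$ by $\nabla^i_t$ in the window of client $i$ changes its average by at most $D_iw_i$. ∎

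### A.3 Proof of Theorem 1

Let $T_0=\Delta\ell(M)/\epsilon^2$ and $\bar\beta=\max\{1,\beta\}$. Note that $T_0\le M^2/\epsilon^2$. In the definition of $r$, (1) gives $1\le s/M\le(153N)^{1/(2-\alpha)}$. Therefore
$$r\ge cN^{-(\bar\beta-1)/2}M/\ell(M).$$
Since $\Lambda\ge\ell(M)$, condition (3) gives $\gamma\le\min\{r,\Delta/\epsilon\}$ for small $c_\gamma$. Hence $K\gamma\le21\Delta/\epsilon$ and
$$E\le1+\frac{42\Delta}{\epsilon r}\le CN^{(\bar\beta-1)/2}\sqrt{T_0}\le\frac{CT_0}{\sqrt N\log(eN)}.\tag{6}$$

**Good epochs.** Call a probe *accurate* if $\|\hat g_i-\nabla f_i(\bar x)\|\le M$ for all $i$. By Pinelis' inequality, all probes are accurate with probability at least $0.95$. Call an epoch *good* if its probe is accurate and $f(\bar x)\le2F$. In a good epoch,
$$\|\nabla f_i(\bar x)\|\le G_i\le3\max\{\|\nabla f_i(\bar x)\|,M\}.$$
Lemma 1 and (1) give $V(G_i)\le72f_i(\bar x)+9F$. Thus $\sum_iq_i\le1$, and Lemma 2 applies.

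Put $k_i=1/q_i\in[1,153N]$. Then $L_i\le C\ell(M_{k_i})$, $k_ip_i\ge S_{k_i}/2$ and $\Lambda(k_i)\le C\Lambda$. Together with $\bar\sigma^2\le3\sigma^2/I$, these give
$$\frac{L_iw_i}N\le CC_wq_i\Lambda,\qquad \frac{L_i^2}{N^2p_i^2}\le Cq_i\Lambda^2,\qquad \frac{\bar\sigma^2}{N^2p_iw_i}\le\frac{q_i\epsilon^2}{C_w}.$$
Define $\mathcal E_t=2\|v_t-\nabla f(x_t)\|+\frac\gamma{2N}\sum_iL_i$. By Lemma 2, its conditional expectation in a good epoch is at most $C(C_wc_\gamma+C_w^{-1/2})\epsilon$. Choose $C_w$ large and then $c_\gamma$ small so that this is at most $\epsilon/210$.

**Descent.** As in [9], $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|v_t-\nabla f(x_t)\|$. So each move in a good epoch satisfies
$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+\gamma\mathcal E_t.\tag{7}$$
Let $Z$ be the sum of $\gamma\mathcal E_t$ over all moves in good epochs. Then $\mathbb EZ\le\Delta/10$, so $Z\le\Delta$ with probability at least $0.9$.

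Suppose that $Z\le\Delta$ and all probes are accurate. By induction using (7), every epoch starts with $f\le F+\Delta\le2F$ and is good. Summing (7) shows that the average gradient norm over the $K$ moves is at most $2\Delta/(K\gamma)\le\epsilon/10$. The random output then fails with probability at most $0.1$. The total failure probability so far is at most $0.25$.

**Rounds.** The moves take $K\le C\Delta\Lambda/\epsilon^2$ rounds. Since $p_iq_i\ge cS/N^2$, the rounds with $t<W$ number at most $CE(1+\sigma^2/(SI\epsilon^2))$ in total.

In either model, reaching every client once takes at most $C\frac NS\log(eN)$ rounds in expectation. By (6), the expected total cost of the probes is at most
$$CT_0\frac{\sqrt N}S\Big(1+\frac{\sigma^2\log(40NE)}{IM^2}\Big).$$
By (3) and (6), $\sqrt N\log(40NE)\le CT_0\le CM^2/\epsilon^2$. Both overheads are therefore at most $C\Delta\Lambda(N)/\epsilon^2$. The probes exceed twenty times this bound with probability at most $0.05$, which completes the proof. ∎

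## B Deferred Proofs of the Lower Bound

Take $x_0=0$. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0.85]$ and to $1$ on $[0.9,\infty)$. Fix a smooth nonincreasing function $\Gamma$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### B.1 A Bounded Smooth Instance

Let $m\ge2$ be even, and write $x=(x_1,\dots,x_T)$ with blocks $x_j\in(\mathbb R^n)^m$. For each *label* $a\in[m]$, let $u_{a,j}$ be supported on the $a$-th copy of $\mathbb R^n$, with entries $\pm1/\sqrt n$. All signs are independent and uniform. Put
$$\theta_j=\frac1{\sqrt m}\sum_au_{a,j},\qquad \pi_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad y_j=\langle\theta_j,\pi_j\rangle,\qquad y_0=1.$$
Each $\theta_j$ is a unit vector. Define
$$B=-\sum_{j=1}^T\psi(y_{j-1})(1+y_j),\qquad \Theta_j=1-\psi\Big(\sum_{t\ge j}\psi(y_t+0.1)^2\Big),$$
$$D_a=-\sum_{j=1}^T\Theta_j\,\psi(y_{j-1})\,\langle\sqrt m\,u_{a,j}-\theta_j,\pi_j\rangle.$$
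Let $\bar\mu=1+2\max\psi'$, $b=\sqrt{40\bar\mu}$ and $\eta=1/(10b^2)$. For a radius $\varrho$, set
$$H_a(x)=\Gamma\Big(\frac{\|x\|}\varrho\Big)(B+D_a)(x)+\int_0^{\|x\|}\eta s\,\Gamma\Big(\frac s{2\varrho}\Big)ds,\qquad H=\frac1m\sum_aH_a.$$
Since $\sum_aD_a=0$, the function $H$ is given by the same formula without $D_a$.

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $c_0>0$ such that the following hold whenever $\varrho\ge C_1\sqrt T$.*

*(a) $H(0)\le0$, $-2T\le H\le C\varrho^2$, $\|\nabla H\|\le C\varrho$ and $\|\nabla^2H\|\le C$.*

*(b) The value, gradient and Hessian of $H_a-H$ have norm at most $C\sqrt m$.*

*(c) If $\|x\|\ge\varrho$, then $\langle\nabla H(x),x\rangle\ge0$. If $\|x\|<\varrho$ and $y_T<0.9$, then $\|\nabla H(x)\|\ge c_0$.*

*Proof.* (a) The first two derivatives of $x_j\mapsto\pi_j$ are bounded independently of the dimension. Thus $-2T\le B\le0$ and $\|\nabla B\|\le C\sqrt T$, and $\nabla^2B$ is block tridiagonal with bounded blocks. The product rule gives the claim.

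(b) At a given point, let $j\in[T]$ be the largest index with $y_{j-1}\ge0.85$. Near that point, later summands of $D_a$ vanish because of $\psi$, and earlier ones vanish because of $\Theta$. So only the $j$-th summand remains. The sum inside $\Theta_j$ has a bounded block diagonal Hessian, and its gradient is bounded wherever the sum is at most one. Hence $\Theta_j$ has bounded first and second derivatives, and the claim follows.

(c) For $\varrho\le\|x\|\le2\varrho$, the radial derivative is at least $\eta\varrho-C\sqrt T-CT/\varrho$, which is nonnegative for large $C_1$. For larger $\|x\|$, only the nondecreasing radial term remains.

For $\|x\|<\varrho$, let $j$ be the first index with $y_j<0.9$, and put $\omega=\sqrt{1+\|x_j\|^2}$. The $j$-th block of $\nabla H$ is
$$v=-\frac\mu\omega(\theta_j-y_j\pi_j)+\eta\omega\pi_j\qquad\text{for some }\mu\in[1,\bar\mu].$$
It follows that
$$\langle v,\theta_j\rangle=-\frac{\mu(1-y_j^2)}\omega+\eta\omega y_j,\qquad \langle v,\pi_j\rangle=-\frac{\mu y_j}{\omega^3}+\eta\Big(\omega-\frac1\omega\Big).$$
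If $y_j\le-0.9$, the first quantity is at most $-0.9\eta$. If $|y_j|<0.9$ and $\omega\le b$, it is at most $-0.09/b$. If $\omega\ge b$, the second quantity is at least $1/(40b)$. ∎

Call $x$ *quiet at level $j$* if $y_t(x)<3/4$ for all $t\ge j$.

**Lemma 5.** *(a) Near any point that is quiet at level $j$, the function $H_a$ agrees with a function $H_a^{(j)}$ determined by $u_{a,j}$ and the vectors of blocks $1,\dots,j-1$.*

*(b) Fix those blocks, at most $m/2$ vectors of block $j$, and a point $x$. Over the remaining signs, $x$ is quiet at level $j$ with probability at least $1-Te^{-n/625}$.*

*Proof.* (a) Near such a point, $\psi(y_t)=\psi(y_t+0.1)=0$ for $t\ge j$. All summands after the $j$-th vanish, and those before it involve only earlier blocks. Since $\Theta_j=1$, the $j$-th summands of $B$ and $D_a$ add up to $-\psi(y_{j-1})(1+\sqrt m\langle u_{a,j},\pi_j\rangle)$.

(b) The fixed vectors contribute at most $1/\sqrt2$ to $y_j$. For each $t\ge j$, the random part of $y_t$ is a sum of independent signs whose coefficients have Euclidean norm at most $1/\sqrt{mn}$. By Hoeffding's inequality, it exceeds $0.04$ with probability at most $e^{-n/625}$. ∎

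### B.2 Embedding into $\ell$-Smooth Clients

Here and in B.3, $\alpha\ge0$ is arbitrary. Fix $G,\epsilon'>0$. Put
$$w=\frac G{\ell(G)},\qquad \delta=2^{-\alpha-3},\qquad s_0=4^{\alpha+3}\epsilon',\qquad \mathcal J(G)=\int_0^G\frac{s\,ds}{\ell(s)}.$$
Note that $Gw=V(G)\le2\mathcal J(G)$. Let $\varphi$ be the convex $C^2$ function with
$$\varphi''=\delta\,\ell(\min\{|\varphi'|,G\}),\qquad \varphi'(0)=G,\qquad \min\varphi=0.$$
Explicitly, $\varphi'$ is the inverse of $s\mapsto\int_G^sdt/(\delta\ell(\min\{|t|,G\}))$, and $\varphi(0)=\mathcal J(G)/\delta$. For a function $h$, define
$$\mathsf E_\pm h(x,z)=\varphi(\pm z)+\Gamma(|z|/w)\,h(x)+Q(x,z)+V(G),$$
where $Q(x,z)=4\epsilon'\sqrt{\|x\|^2+z^2+w^2}$.

**Lemma 6.** *There is $c_1=c_1(\alpha)>0$ with the following property. Suppose that $G\ge s_0$ and $\ell(s_0)\le2\ell(0)$, and that $h\in C^2$ satisfies*
$$|h|\le c_1V(G),\qquad \|\nabla h\|\le c_1G,\qquad \|\nabla^2h\|\le c_1\ell(G).\tag{8}$$

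*(a) The functions $\mathsf E_\pm h$ are nonnegative and $\ell$-smooth, and their Hessians have norm at most $2^{-\alpha-1}\ell(G)$.*

*(b) If the gradient of $\frac12(\mathsf E_+h+\mathsf E_-h)$ at $(x,z)$ has norm at most $\epsilon'$, then $\|\nabla h(x)\|\le5\epsilon'$. Moreover, either $\|x\|<w$ or $\langle\nabla h(x),x\rangle<0$.*

*Proof.* (a) Nonnegativity holds for $c_1\le1$. By symmetry, consider $g=\mathsf E_+h$. Put $s=\min\{|\varphi'(z)|,G\}$. We show that each of the three nonconstant terms has Hessian norm at most $\delta\ell(s)$. For $\varphi$ this holds by definition.

The second term is supported on $|z|\le2w$. There $|\varphi'-G|\le2\delta G\le G/4$, so $\ell(s)\ge2^{-\alpha}\ell(G)$. By (8), this term has Hessian norm at most $Cc_1\ell(G)$ and $z$-derivative at most $Cc_1G$ in absolute value. A small $c_1$ gives the required bound.

For $Q$, let $t=\max\{s,s_0\}\le G$, so that $\ell(t)\le2\ell(s)$. If $t\ge G/2$, then $w\ge2^{-\alpha}t/\ell(t)$. Otherwise $\varphi'$ crosses $[t,2t]$ between $z$ and $0$, with slope at most $\delta\ell(2t)\le\ell(t)$, so $|z|\ge t/\ell(t)$. In both cases,
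$$\|\nabla^2Q\|\le\frac{4\epsilon'}{\max\{|z|,w\}}\le\frac{2^{\alpha+3}\epsilon'\ell(s)}{s_0}=\delta\ell(s).$$
Hence $\|\nabla^2g\|\le2^{-\alpha-1}\ell(s)$.

If $s\le s_0$, this is at most $\ell(0)$. If $s>s_0$, the bounds on the $z$-derivatives give $|\partial_zg|\ge s/2$ for small $c_1$. Then $\ell(\|\nabla g\|)\ge2^{-\alpha}\ell(s)$. Thus $g$ is $\ell$-smooth.

(b) The function $U(z)=\frac12(\varphi(z)+\varphi(-z))$ is even and convex, with $U''\ge\delta2^{-\alpha}\ell(G)$ on $[-w,w]$. Also, $\partial_zQ$ has the sign of $z$. So for $|z|\ge w$, the $z$-derivative of the average has magnitude at least $(\delta2^{-\alpha}-Cc_1)G>\epsilon'$.

We must therefore have $|z|<w$, where the $x$-gradient is $\nabla h+\nabla_xQ$. The first claim follows from $\|\nabla Q\|\le4\epsilon'$. If $\|x\|\ge w$, the radial component of $\nabla_xQ$ is at least $4\epsilon'/\sqrt3>\epsilon'$, which gives the second claim. ∎

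### B.3 The Bound for $k$ Active Clients

**Proposition 1.** *Let $k\in[N]$ be even, let $\epsilon'=N\epsilon/k$, and let $G>0$ satisfy $\mathcal J(G)\le cNF/k$. Put*
$$A=\min\{V(G),N\Delta/k\},\qquad T_*=A\ell(G)/\epsilon'^2.$$
*If $T_*\ge Ck$ and $\ell(C\epsilon')\le2\ell(0)$, then*
$$R^*\ge cT_*\Big(1+\frac{\sqrt k}{S_k}+\frac{\sigma^2}{S_kI\epsilon'^2}\Big).$$

*Proof.* We use one family of instances for each of the three terms. Let $\nu=\sqrt m$ in Cases 1 and 2 below, and $\nu=1$ in Case 3. For a small constant $c_2\le1/2$, set
$$\lambda=\frac{6\epsilon'}{c_0},\qquad L=\frac{c_2\ell(G)}\nu,\qquad \varrho^2=\frac{c_2V(G)L}{\lambda^2},\qquad T=\Big\lfloor\frac{c_2AL}{C_1^2\lambda^2}\Big\rfloor.$$
In every case $\nu^2\le k$. The hypothesis on $T_*$ therefore gives $T\asymp T_*/\nu$, $\varrho^2\ge C_1^2T\ge\nu$ and $G\ge s_0$.

Define $h_a(x)=\frac{\lambda^2}LH_a(Lx/\lambda)$, and let $h$ be their average. We have
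$$\frac{\lambda^2\varrho^2}L=c_2V(G),\qquad \lambda\max\{\varrho,\nu\}\le\sqrt\nu\,\lambda\varrho=c_2G,\qquad \frac{\lambda\varrho}L=\sqrt\nu\,w.\tag{9}$$
For small $c_2$, Lemma 4 and (9) show that $h$ satisfies (8). So does every $h_a$ when $\nu=\sqrt m$.

**The instance.** Give each of $k$ *active* clients a function $h^i$ satisfying (8), with average $h$. Half of them have loss $\mathsf E_+h^i$, and the other half have loss $\mathsf E_-h^i$. All remaining clients have loss zero. Then
$$f=\frac k{2N}(\mathsf E_+h+\mathsf E_-h).$$
Lemma 6(a) gives Assumption 1(i). Next, $f(0)\le C\frac kN\mathcal J(G)\le F$. Since $U$ and $Q$ are minimized at the origin,
$$f(0)-\inf f\le\frac kN\cdot\frac{2T\lambda^2}L\le\frac kNA\le\Delta.$$
By Lemmas 4(c) and 6(b) and the last identity in (9), every $\epsilon$-stationary point of $f$ has $y_T\ge0.9$, in the rescaled coordinates. In particular, it is not quiet at any level $j\le T$.

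**The simulation.** Fix $R$, choose $n$ so that $(RSI+1)Te^{-n/625}\le1/6$, and consider any $R$-round algorithm in the resulting dimension. In each case we assign a level $j$ to every query of an active client. We then simulate the algorithm, using $H_a^{(j)}$ in place of $H_a$.

The assignment will ensure that each simulated query, and the output, depends only on earlier blocks and on at most $m/2$ revealed vectors of its own level. Unrevealed signs remain independent and uniform, even when labels are chosen adaptively. By Lemma 5(b), all these points are quiet at their levels with probability at least $5/6$. On that event, Lemma 5(a) and induction show that the simulation equals the real run.

**Case 1: the first term.** Take $m=2$. Give $h_1$ to half of the active clients and $h_2$ to the others, with exact gradients. Suppose $R<T$, and assign level $j$ to all queries in round $j$. During that round, a client with label $a$ sees only earlier blocks and $u_{a,j}$. The output depends only on blocks $1,\dots,R$, so we assign it level $T$. The success probability is at most $1/6$. Hence $R^*\ge T\ge cT_*$.

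**Case 2: the second term.** Take $m=k$ and $h^i=h_i$, with exact gradients. Order the queries by round, then by client, then by local time. Start at level one. A query with label $a$ at level $j$ reveals $u_{a,j}$. Once more than $m/2$ vectors of block $j$ have been revealed, reveal the whole block and pass to level $j+1$. Stop the simulation if it reaches level $T+1$. Otherwise give the output the current level.

Call one client's participation in one round a *visit*. Completing a level takes $m/2+1$ distinct labels. At most one of these comes from a visit that began at the previous level. Reaching level $T+1$ therefore takes at least $Tk/2$ visits of active clients.

In both models, the expected number of such visits is at most $RS_k$. By Markov's inequality, the success probability is at most $1/6+2RS_k/(Tk)$. Hence
$$R^*\ge\frac{Tk}{4S_k}\ge\frac{cT_*\sqrt k}{S_k}.$$

**Case 3: the third term.** Take $h^i=h$. Each oracle call of an active client draws a fresh uniform label $a$ and returns the gradient of $\mathsf E_\pm h_a$, with that client's sign. This estimate is unbiased. Since $Lw=\lambda\varrho\ge\lambda$, Lemma 4(b) bounds its error by
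$$C\sqrt m\Big(\lambda+\frac{\lambda^2}{Lw}\Big)\le C_2\sqrt m\,\epsilon'$$
for a constant $C_2$. Let $m$ be the largest even integer with $C_2\sqrt m\,\epsilon'\le\sigma$. If $m<2$, the third term is at most a constant times the second, and we are done.

Otherwise use the simulation of Case 2. Reaching level $T+1$ takes at least $Tm/2$ oracle calls by active clients. Their expected number is at most $RS_kI$. Hence
$$R^*\ge\frac{Tm}{4S_kI}\ge\frac{cT_*\sigma^2}{S_kI\epsilon'^2}.$$

The success probabilities above are averaged over the signs, so each bound holds on some fixed instance. The largest of the three bounds is at least a third of their sum. ∎

### B.4 Proofs of Theorems 2 and 3 and the Corollaries

*Proof of Theorem 2.* For $s\le G$ we have $\ell(s)\ge(s/G)^\alpha\ell(G)$, so $\mathcal J(G)\le V(G)/(2-\alpha)$. For even $k$, Proposition 1 therefore allows $V(G)=cNF/k$. By (1) and $\Delta\le F$,
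$$T_*\ge c\,\frac kN\cdot\frac{\Delta\ell(M_k)}{\epsilon^2}.$$
Condition (4) supplies the remaining hypotheses, and we obtain $R^*\ge c\Delta\Lambda(k)/\epsilon^2$. Every $k\in[N]$ is within a factor of two of an even element of $[N]$. ∎

*Proof of Corollaries 1 and 2.* Solving $M_k^2=(NF/k)(L_0+L_1M_k^\alpha)$ gives
$$\frac kN\ell(M_k)\asymp\frac kNL_0+\mathcal L\Big(\frac Nk\Big)^{\beta-1}.$$
Substitute this into (2), with $1/S_k=N/(Sk)$ under uniform sampling and $1/S_k\asymp1/S+1/k$ under selection. Every resulting term is a power of $k$, so $\Lambda\asymp\Lambda(1)+\Lambda(N)$. Evaluating these two terms gives both corollaries. For $\alpha=1$, use $\mathcal L=L_1^2F$ and $L_0+\mathcal L\asymp L_0+L_1M$. ∎

*Proof of Corollary 3.* Run the proof of Theorem 2 with $k=2$ and the smaller modulus $\tilde\ell(s)=L_0+\sqrt{L_0/F}\,s$. With $M_2$ defined from $\tilde\ell$, the equation $M_2^2=\frac{NF}2\tilde\ell(M_2)$ gives
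$$NL_0/2\le\tilde\ell(M_2)\le2L_0+NL_0/2.$$
Case 2 of Proposition 1 gives the stated number of rounds. Since $G\le M_2$, Lemma 6(a) gives $\|\nabla^2f\|\le\frac2N\cdot\frac14\tilde\ell(M_2)\le L_0$. ∎

*Proof of Theorem 3.* Apply Proposition 1 with $k=2$.

(a) Here $\mathcal J(G)=\frac1{2L_1}\log(1+L_1G^2/L_0)$. Choose $G$ with $\mathcal J(G)=cNF$. For small $c$ we have $V(G)\le2\mathcal J(G)\le N\Delta/2$, so
$$T_*=\frac{G^2}{\epsilon'^2}=\frac{4L_0\,(e^{2cNL_1F}-1)}{L_1N^2\epsilon^2}.$$
The conditions on $\epsilon$ and $NL_1F$ make $T_*$ large enough for Proposition 1, and the claim follows.

(b) Every $G>0$ now satisfies the condition on $\mathcal J(G)$, and $V(G)\to0$ as $G\to\infty$. Hence $T_*=G^2/\epsilon'^2$ for all large $G$, which is unbounded. ∎
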